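# NONPARAMETRIC ESTIMATION OF THE RATE FUNCTION OF A RECURRENT EVENT PROCESS WITH A NONSMOOTH TERMINAL EVENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the estimation of the rate function of a censored recurrent event process when the history-dependent intensity of the events is $\beta$-Hölder and the hazard of the terminal event is only bounded. The rate function then need not be smoother than Lipschitz. We determine the minimax exponents of the MSE and of the MISE, for every $\beta$ and every bound $m$ on the number of events per subject. The univariate rate $n^{-2\beta/(2\beta+1)}$ is attainable for all $\beta$ if and only if $m\le10$ for the MSE, and if and only if $m\le12$ for the MISE. Whenever the MSE has a smaller exponent than the univariate one, the MISE converges faster than the MSE by a power of $n$. The MISE exponent is attained without knowledge of $\beta$.

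*Key words and phrases:* Adaptive estimation, censoring, kernel estimator, minimax rate, recurrent event process, terminal event.

## 1. Introduction

Hospital admissions, infections and relapses can occur several times in one patient, and they stop at death. Two functions describe such data. The intensity is the instantaneous risk of an event given the history of the subject. It is the object of the models of Prentice, Williams, and Peterson (1981) and Andersen and Gill (1982). The rate function $\lambda$ is the derivative of the mean number of events in the population, in which dead subjects contribute no further event.

Nonparametric estimation of the mean function in the presence of death was studied by Cook and Lawless (1997) and Ghosh and Lin (2000). Cortese and Scheike (2022, 2026) used the individual histories to reduce the asymptotic variance, for this function and for regression models. Kernel estimators of the rate function were considered by Bartoszyński et al. (1981) and Chiang, Wang, and Huang (2005). Bouaziz, Comte, and Guilloux (2013) allowed for censoring and a terminal event. Assuming that $\lambda$ is $\beta$-Hölder and that the number of events per subject is bounded, they obtained the rate $n^{-2\beta/(2\beta+1)}$ for the Mean Squared Error (MSE) and the Mean Integrated Squared Error (MISE), together with adaptive bandwidth choices.

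Smoothness of $\lambda$ is, however, an assumption on mortality as much as on the recurrent events. In the simulation model of Bouaziz, Comte, and Guilloux (2013), $\lambda$ is a Poisson intensity multiplied by the survival function. In that example one could smooth the first factor alone. This remedy fails when the intensity depends on the history, because deaths then change the composition of the surviving population. It is natural to ask how well $\lambda$ can be estimated if the intensity of the events is smooth and no smoothness is assumed of the hazard of death.

In this paper, we answer that question. Suppose that a subject has at most $m$ events, that the intensity is $\beta$-Hölder in time and in the past event times, and that the hazard of death is a bounded function of the same arguments. In the worst case, kernel smoothing of the events cannot then do better than $n^{-2/3}$. With $d=m-1$, let

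$$
\rho_0=\frac{2\beta}{2\beta+1},\qquad \rho_1=\frac23+\frac{2\beta}{3d},\qquad \rho_2=\frac34+\frac{2\beta-1}{4d},\qquad \rho_3=\frac{2(m+\beta)}{3m-2\beta},\tag{1.1}
$$

where $\rho_3=\infty$ if $3m\le2\beta$. We prove that the minimax MSE is $n^{-\rho_{\rm pt}+o(1)}$ and the minimax MISE is $n^{-\rho_{\rm int}+o(1)}$, with

$$
\rho_{\rm pt}=\min(\rho_0,\rho_1),\qquad \rho_{\rm int}=\min(\rho_0,\rho_2,\rho_3).
$$

Up to ten events per subject, neither the roughness of $\lambda$ nor the dimension of the history affects the rate. Beyond ten, the two risks can have different exponents. The reason is that pairs of subjects with close histories reveal a small subspace that nearly contains the bias. This helps to estimate the whole curve, but cannot improve the exponent at a given point. To our knowledge, the problem has not been studied before.

Several of our tools have a history. Averaging a multivariate smoother to reach a univariate rate is the principle of marginal integration, see Newey (1994) and, for hazards, Linton, Nielsen, and van de Geer (2003). We impute intensities with a ridge version of the estimator of Aalen (1980), undersmoothed and computed on a separate sample as in Newey and Robins (2018). Statistics built on close pairs are central in Robins et al. (2008), and Yao, Müller, and Wang (2005) estimate principal components from pairs of measurements. Our lower bounds use mixtures over small cells, as in Robins et al. (2009). They also use moment matching of fixed order under a rough design, as Aronow and Lopatto (2026) do for variance estimation. Here the rough design is produced by the deaths.

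Section 2 describes the model. The estimators and their risk bounds are given in Section 3, and adaptation is treated in Section 4. Section 5 contains the lower bounds and the main result, Corollary 2. After some remarks in Section 6, the proofs occupy Section 7, with two technical lemmas in Section 8.

## 2. Notation and Assumptions

### 2.1. Notation

Subjects are followed on $[0,1]$, and $\lambda$ is estimated on $[0,\tau]$ for a fixed $\tau\in(0,1)$. The norm and inner product of $\mathbb L_2[0,\tau]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm. An operator $A$ has Hilbert–Schmidt norm $\|A\|_{HS}$ and singular values $\mathsf s_1(A)\ge\mathsf s_2(A)\ge\cdots$. The order on symmetric matrices is $\preceq$, and $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We set $K_h=K(\cdot/h)/h$.

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\beta,m,L,\tau$ and $K$, unless stated otherwise. Throughout, $n$ exceeds such a constant.

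### 2.2. Process assumptions

Let $D$ be the time of death and $N^*$ the counting process of the recurrent events, which is constant after $D$. Let $C$ be the censoring time, with distribution function $G$. We observe on $[0,1]$ independent copies of

$$
T=D\wedge C,\qquad \delta=I(D\le C),\qquad N(t)=N^*(t\wedge C).
$$

**Assumption 1.** The time $C$ is independent of $(N^*,D)$ and has a hazard bounded by $L$ on $[0,1)$.

**Assumption 2.**

(i) $N^*(1)\le m$, where $m=d+1\ge2$.

(ii) Given the past, a subject who is alive at time $t$, with $k$ earlier events at times $x=(x_1,\dots,x_k)$, has an event with intensity $\alpha_k(t,x)$ and dies with intensity $\gamma_k(t,x)$. Events and death do not occur simultaneously, and $\alpha_m=0$.

(iii) The functions $\gamma_k$ are measurable, with $0\le\gamma_k\le L$.

The rate function is defined by $\mathbb E[N^*(t)]=\int_0^t\lambda(s)ds$. Under the next assumption it has a continuous version, which is the one we use.

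### 2.3. Kernel and functional assumptions

Let $\beta>0$, and let $l$ be the largest integer strictly smaller than $\beta$.

**Assumption 3.** For $0\le k\le d$, the function $\alpha_k$ is defined on $[0,1]^{k+1}$. Its partial derivatives of orders $0$ to $l$ are bounded by $L$, and those of order $l$ are $(\beta-l)$-Hölder with constant $L$.

**Assumption 4.** The kernel $K$ is bounded and vanishes outside $(0,1]$, with $\int K=1$ and $\int u^jK(u)du=0$ for $1\le j\le l$. The bandwidth satisfies $1/n\le h\le1-\tau$.

## 3. The MSE and MISE of the Estimators

### 3.1. Reduction to spells

Fix $k\in\{0,\dots,d\}$. Let $X$ be the vector of the first $k$ observed event times, and let $S$ be the last of them. For $k=0$ we take $S=x_0=0$ and regard $[0,1]^0$ as a point of mass one. If fewer than $k$ events are observed, we take $S=\infty$ and $X=0$.

The $k$th spell of the subject begins at $S$ and ends at the time $U$ of the next event, death or censoring. For $t\le s$, set

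$$
Y(s)=I(S<s\le U),\qquad Z(t,s)=Y(t)\{1-Y(s)\}.
$$

Let $N^k$ count the $(k+1)$th observed event. Then $dM(s)=dN^k(s)-Y(s)\alpha_k(s,X)ds$ defines a martingale. On $\{Y(s)=1\}$, the vector $X$ has the subdensity

$$
p_s(x)=f(x)I(x_k<s)\exp\Big(-\int_{x_k}^s\bar\gamma(u,x)du\Big),\tag{3.1}
$$

where $f\le L^k$, and $\bar\gamma\le3L$ is the hazard of leaving the spell. By Assumption 1, the rate of the observed process is

$$
\nu=(1-G)\lambda=\sum_{k=0}^d\nu_k,\qquad \nu_k(t)=\int\alpha_k(t,x)p_t(x)dx.
$$

Given estimators of the $\nu_k$, let $\hat\nu$ be their sum truncated to $[0,L]$. With $\hat G$ the Kaplan–Meier estimator of $G$, we estimate $\lambda$ by

$$
\frac{\hat\nu}{\max(1-\hat G,\,e^{-L})}.\tag{3.2}
$$

It remains to estimate $\nu_k$, and the index $k$ is omitted where possible. In Sections 3 and 4 the sample consists of five groups $I_1,\dots,I_5$ of $n$ subjects each. This convention affects only constants.

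### 3.2. Kernel estimator with imputation

Suppose that $\beta>1$, and set

$$
\bar d=\max(d,2\beta+1),\qquad J=\Big\lceil\frac{\log_2n}{\bar d}\Big\rceil,\qquad \eta=2^{-2J\beta}\log^2n.
$$

Consider the functions on $[0,1]^k$ that are polynomials of degree at most $l$ on each dyadic cube of side $2^{-j}$. Let the vector $\phi_j(x)$ list an orthonormal basis of this space, and let $\Phi=(2^{-j\beta}\phi_j)_{0\le j\le J}$. Both $\dim\phi_j$ and $\sup|\phi_j|^2$ are $\lesssim2^{j\bar d}$, so that

$$
\dim\Phi\lesssim n,\qquad \sup_x|\Phi(x)|^2\lesssim\frac{n\eta}{\log^2n}.\tag{3.3}
$$

From the first group we compute

$$
\Gamma_s=\eta\,{\rm Id}+\frac1n\sum_{i\in I_1}Y_i(s)\Phi(X_i)\Phi(X_i)^\top,\qquad
d\hat\Lambda(s,x)=\Phi(x)^\top\Gamma_s^{-1}\frac1n\sum_{i\in I_1}\Phi(X_i)dN_i^k(s).
$$

Our first estimator of $\nu_k$ is

$$
\tilde\nu_k(t)=\frac1n\sum_{i\in I_2}Y_i(t)\int K_h(s-t)\Big[dN_i^k(s)+\{1-Y_i(s)\}d\hat\Lambda(s,X_i)\Big].\tag{3.4}
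$$

Thus the population at risk at time $t$ is kept fixed over the whole window. When a subject leaves the spell, we impute the intensity it would have had by staying. We denote by $\hat\lambda_h$ the estimator (3.2) built from the $\tilde\nu_k$.

### 3.3. Correction on an estimated subspace

Let $h\ge n^{-1/3}$ and $J'=\lceil\log_2(n^2h)/(\bar d+1)\rceil$, so that $J'\ge J$. Let $\Xi_s$ be the matrix obtained by appending to $\sqrt\eta\,{\rm Id}$ the columns $n^{-1/2}Y_i(s)\Phi(X_i)$, $i\in I_1$. Then $\Xi_s\Xi_s^\top=\Gamma_s$. Define

$$
\psi_J(s,x)=\Xi_s^\top\Gamma_s^{-1}\Phi(x),\qquad \psi_j(s,x)=\phi_j(x)\quad\text{for } j>J.
$$

For $J\le j\le J'$ and $g\in\{2,3\}$, let $v_{j,g}(t,s)=n^{-1}\sum_{i\in I_g}Z_i(t,s)\psi_j(s,X_i)$. Let $\hat Q_j$ be the integral operator on $\mathbb L_2[0,\tau]$ with kernel

$$
\hat Q_j(t,t')=\iint K_h(s-t)K_h(s'-t')\,e^{-2^j|s-s'|}\,v_{j,2}(t,s)^\top v_{j,3}(t',s')\,ds\,ds'.
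$$

For $j>J$, this is a sum over pairs of subjects whose histories lie in the same dyadic cube, and who leave the spell just after $t$ and just after $t'$.

Put $\ell=\lceil1/(h\log n)\rceil$. Let $\mathcal V_j$ be spanned by the first $2\ell$ left singular functions of $\hat Q_j$, and let $\mathcal V=\sum_{j=J}^{J'}\mathcal V_j$. We estimate afresh the component of $\nu_k$ in $\mathcal V$. With $e$ running over an orthonormal basis of $\mathcal V$, set

$$
\nu_k^*=\tilde\nu_k+\sum_e\Big(\frac1n\sum_{i\in I_4}\int_0^\tau e\,dN_i^k-\langle\tilde\nu_k,e\rangle\Big)e.\tag{3.5}
$$

We denote by $\lambda_h^*$ the estimator (3.2) built from the $\nu_k^*$.

When $\beta\le1$, neither imputation nor correction is needed. We then take $\hat\Lambda=0$ and $\lambda_h^*=\hat\lambda_h$, for any $h$ allowed by Assumption 4.

### 3.4. Study of the estimators $\hat\lambda_h$ and $\lambda_h^*$

**Theorem 1.** *Under Assumptions 1 to 4, with $\beta>1$, we have:*

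(a) *for all $t\in(0,\tau]$,*

$$
\mathbb E\big[(\hat\lambda_h(t)-\lambda(t))^2\big]\lesssim h^{2\beta}+\frac1{nh}+h^2n^{-2\beta/\bar d}\log^3n;
$$

(b) *if $h\ge n^{-1/3}$,*

$$
\mathbb E\|\lambda_h^*-\lambda\|^2\lesssim h^{2\beta}+\frac1{nh}+\Big\{h^3n^{-(2\beta-1)/\bar d}+h^2(n^2h)^{-2\beta/(\bar d+1)}\Big\}\log^6n.
$$

*For $\beta\le1$, both risks are $\lesssim h^{2\beta}+1/(nh)$.*

**Corollary 1.** *With $h=n^{\rho_{\rm pt}-1}$ in the first bound and $h=n^{\rho_{\rm int}-1}$ in the second,*

$$
\mathbb E\big[(\hat\lambda_h(t)-\lambda(t))^2\big]\lesssim n^{-\rho_0}+n^{-\rho_1}\log^3n,
$$

$$
\mathbb E\|\lambda_h^*-\lambda\|^2\lesssim n^{-\rho_0}+(n^{-\rho_2}+n^{-\rho_3})\log^6n.\tag{3.6}
$$

**Proof.** Suppose that $\beta>1$ and $\bar d=d$. Apart from logarithms, the four bias terms in Theorem 1 increase with $h$, and they equal $1/(nh)=n^{-\rho_i}$ at $h=n^{\rho_i-1}$, for $i=0,1,2,3$ respectively. All the $\rho_i$ exceed $2/3$, so $h\ge n^{-1/3}$, and the bounds follow.

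If $\beta>1$ and $\bar d=2\beta+1>d$, then $\rho_1,\rho_2,\rho_3$ exceed $\rho_0$, whether they are computed with $d$ or with $\bar d$. The same argument gives the bound $n^{-\rho_0}$. If $\beta\le1$, then $\rho_{\rm pt}=\rho_{\rm int}=\rho_0$, and the last assertion of Theorem 1 applies. ∎

## 4. Adaptive Estimation of $\lambda$

Fix $\beta_{\max}>0$, and use the integer $l$ associated with $\beta_{\max}$ for the kernel and the polynomials. For each multiple $\beta'$ of $1/\log n$ in $(0,\beta_{\max}]$, compute $\sum_k\nu_k^*$ with the tuning that Section 3 and Corollary 1 prescribe for $\beta'$, and truncate it to $[0,L]$. Among these candidates, let $\check\nu$ minimize

$$
f\mapsto\|f\|^2-\frac2n\sum_{i\in I_5}\int_0^\tau f\,dN_i.
$$

Let $\check\lambda$ be given by (3.2) with $\hat\nu=\check\nu$. This is the usual hold-out method, see Wegkamp (2003).

**Theorem 2.** *Under Assumptions 1 to 3, for any $\beta\in(0,\beta_{\max}]$, the estimator $\check\lambda$ satisfies the bound (3.6), with a constant that also depends on $\beta_{\max}$.*

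## 5. Lower Bounds and Minimax Rates

Fix $t_0\in(0,\tau]$, and let

$$
\mathcal R_n(t_0)=\inf_{\hat\lambda}\sup\mathbb E\big[(\hat\lambda(t_0)-\lambda(t_0))^2\big],\qquad \mathcal R_n=\inf_{\hat\lambda}\sup\mathbb E\|\hat\lambda-\lambda\|^2.
$$

The infima are over all estimators based on $n$ subjects, and the suprema are over all laws satisfying Assumptions 1 to 3. Constants in this section may depend on $t_0$.

We first record that smoothing the events alone is not enough.

**Proposition 1.** *Suppose that there is no censoring. For every $\beta$, any estimator that is a function of $N_1,\dots,N_n$ only has maximal MSE and maximal MISE $\gtrsim n^{-2/3}$.*

This covers the estimators of Bouaziz, Comte, and Guilloux (2013), with any kernel and with fixed or selected bandwidth. The next result applies to all estimators.

**Theorem 3.** *For every $\iota>0$, with constants that also depend on $\iota$,*

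$$
\mathcal R_n(t_0)\gtrsim n^{-\rho_0}+n^{-\rho_1-\iota},\qquad \mathcal R_n\gtrsim n^{-\rho_0}+n^{-\rho_2-\iota}+n^{-\rho_3}.
$$

*These bounds also hold when $G$ is fixed and known.*

**Corollary 2.** *For all $\beta>0$ and $m\ge2$,*

$$
\mathcal R_n(t_0)=n^{-\rho_{\rm pt}+o(1)},\qquad \mathcal R_n=n^{-\rho_{\rm int}+o(1)}.
$$

*Moreover:*

(a) *$\mathcal R_n(t_0)\asymp n^{-2\beta/(2\beta+1)}$ for every $\beta>0$ if and only if $m\le10$;*

(b) *$\mathcal R_n\asymp n^{-2\beta/(2\beta+1)}$ for every $\beta>0$ if and only if $m\le12$;*

(c) *if $\rho_{\rm pt}<\rho_0$, then $\rho_{\rm int}>\rho_{\rm pt}$.*

**Proof.** The exponents follow from Corollary 1 and Theorem 3. The inequalities $\rho_1>\rho_0$, $\rho_2>\rho_0$ and $\rho_3>\rho_0$ are respectively equivalent to the positivity of

$$
2\beta^2-(d-1)\beta+d,\qquad 4\beta^2-2d\beta+3d-1,\qquad 4\beta^2-d\beta+d+1.\tag{5.1}
$$

The discriminants are negative for $d\le9$, $d\le11$ and $d\le16$, respectively. The first polynomial is negative at $\beta=9/4$ for all $d\ge10$, and the second is negative at $\beta=3$ for all $d\ge12$. This proves (a) and (b).

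If the first polynomial is negative, then $\beta>1$ and $d>2\beta+3$. The latter inequality is equivalent to $\rho_2>\rho_1$. It also gives $\rho_3-2/3=10\beta/(9m-6\beta)>2\beta/(3d)$, which proves (c). ∎

**Remark 1.** For $m=11$, the exponent $\rho_{\rm pt}$ is smaller than $\rho_0$ exactly when $2<\beta<5/2$. For $m=13$, the exponent $\rho_{\rm int}$ is smaller than $\rho_0$ exactly when $5/2<\beta<7/2$. Table 1 shows that each of the four exponents in (1.1) occurs.

Table 1. Minimax exponents for $\beta=3$.

| | $m\le11$ | $m=12$ | $m=21$ | $m=41$ |
|---|---|---|---|---|
| MSE | $\rho_0=0.857$ | $\rho_1=0.848$ | $\rho_1=0.767$ | $\rho_1=0.717$ |
| MISE | $\rho_0=0.857$ | $\rho_0=0.857$ | $\rho_2=0.813$ | $\rho_3=0.752$ |

## 6. Concluding Remarks

When smoothness is assumed of $\lambda$ itself, the bound on the number of events enters the risk only as a constant, and the MSE and MISE have the same rate. When it is assumed of the intensity, this bound enters the exponent and the two risks can separate. Neither model contains the other. For fixed $\beta>1$, both of our exponents exceed $2/3$, and they tend to $2/3$ as $m\to\infty$.

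Our upper and lower bounds agree up to constants when $\rho_0$ is the unique smallest exponent. They agree up to logarithms when $\rho_3$ is the smallest. When $\rho_1$ or $\rho_2$ is the smallest, we have not identified the factor $n^{o(1)}$. We have not studied pointwise adaptation or the numerical behavior of the estimators.

## 7. Proofs

### 7.1. Proof of Theorem 1

The error of (3.2) is at most $e^L(|\hat\nu-\nu|+L|\hat G-G|)$. With $F$ the distribution function of $D$, Theorem 1 of Bitouzé, Laurent, and Massart (1999) gives an absolute constant $c$ such that, for all $y>0$,

$$
\mathbb P\Big[\sqrt n\sup_{[0,\tau]}|(1-F)(\hat G-G)|>y\Big]\le2.5e^{-2y^2+cy}.
$$

As $1-F(\tau)\ge e^{-L}$, we get $\mathbb E\sup_{[0,\tau]}|\hat G-G|^2\lesssim1/n$. It therefore suffices to bound the risk of $\hat\nu$.

Let $\beta>1$, fix $k$, and write $\alpha=\alpha_k$ and $\Sigma_s=\int\Phi\Phi^\top p_s$. By Lemma 6 in Section 8, there is a constant $c_0$ such that

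$$
\Omega=\{\Sigma_s\preceq c_0\Gamma_s\text{ for all }s\in(0,1]\}
$$

satisfies $\mathbb P[\Omega^c]\lesssim1/n$. This event depends only on the group $I_1$. Since $\hat\nu$ and $\nu$ take values in $[0,L]$, we need only bound the errors of $\tilde\nu_k$ and $\nu_k^*$ on $\Omega$.

Let $\mathbb E_1$ denote expectation given the group $I_1$. For a function $g(s,x)$ that may depend on this group, and for $i\notin I_1$, put

$$
\|g\|_s^2=\int g(s,x)^2p_s(x)dx,\qquad \mathcal B_ig(t)=\int K_h(s-t)Z_i(t,s)g(s,X_i)ds,\qquad \mathcal Bg=\mathbb E_1[\mathcal B_ig].
$$

**Lemma 1.** *For $t\le s\le t+h$,*

$$
\mathbb E_1[Z_i(t,s)g(s,X_i)^2]\lesssim h\|g\|_s^2,\qquad \big|\mathbb E_1[Z_i(t,s)g(s,X_i)]\big|\lesssim h\|g\|_s.\tag{7.1}
$$

*Consequently,*

$$
\mathbb E_1\big[(\mathcal B_ig(t))^2\big]\lesssim\int_t^{t+h}\|g\|_s^2ds,\qquad (\mathcal Bg(t))^2\lesssim h\int_t^{t+h}\|g\|_s^2ds.\tag{7.2}
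$$

**Proof.** The subdensity of $(X,U)$ at $(x,u)$ is at most $3Lp_u(x)$. By (3.1), $p_u\le e^{3L}p_s$ for $u\le s$. Since $Z(t,s)\le I(t\le U<s)$, the first bound follows. The other three follow from it by the Cauchy–Schwarz inequality and $|K_h|\lesssim1/h$. ∎

**Lemma 2.** *We have*

$$
d\hat\Lambda(s,x)=\{\alpha(s,x)-b(s,x)\}ds+\Phi(x)^\top\Gamma_s^{-1}\frac1n\sum_{i\in I_1}\Phi(X_i)dM_i(s),
$$

*where, for every $j'\ge J$,*

$$
b(s,x)=\sum_{j=J}^{j'}\psi_j(s,x)^\top\vartheta_j(s)+r_{j'}(s,x).
$$

*The functions $\vartheta_j$ depend on the data only through the group $I_1$, the $r_j$ are deterministic, and*

$$
|\vartheta_j(s)|+2^{-j}|\vartheta_j'(s)|\lesssim2^{-j\beta}\log^{3/2}n,\qquad \sup|r_j|\lesssim2^{-j\beta}.\tag{7.3}
$$

*On $\Omega$, for every $s$, every $j\ge J$ and every vector $y$,*

$$
\|\psi_j^\top y\|_s\lesssim|y|.\tag{7.4}
$$

**Proof.** Let $\Pi_j$ be the orthogonal projection, in the variable $x$, on the span of $\phi_j$, and let $\Pi_{-1}=0$. Write $(\Pi_j-\Pi_{j-1})\alpha(s,\cdot)=\phi_j^\top\theta_j(s)$ and $r_j=\alpha-\Pi_j\alpha$. The $\Pi_j$ act cube by cube, preserve polynomials of degree at most $l$, and are uniformly bounded for the supremum norm. Taylor's formula, applied to $\alpha$ and to $\partial_s\alpha$, gives

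$$
|\theta_j|+\sup|r_j|\lesssim2^{-j\beta},\qquad |\theta_j'|+\sup|\partial_sr_j|\lesssim2^{-j(\beta-1)}.\tag{7.5}
$$

Thus $\alpha=\Phi^\top\theta+r_J$, where $\theta=(2^{j\beta}\theta_j)_{j\le J}$ satisfies $|\theta|\lesssim\sqrt{\log n}$ and $|\theta'|\lesssim2^J$. The drift of $\hat\Lambda$ is

$$
\Phi^\top\Gamma_s^{-1}\Big\{(\Gamma_s-\eta\,{\rm Id})\theta(s)+\frac1n\sum_{i\in I_1}Y_i(s)\Phi(X_i)r_J(s,X_i)\Big\}=\alpha-r_J-\psi_J^\top\vartheta_J,
$$

with $\vartheta_J(s)=\big(\sqrt\eta\,\theta(s),(-n^{-1/2}r_J(s,X_i))_{i\in I_1}\big)$. Taking $\vartheta_j=\theta_j$ for $j>J$ gives the decomposition and (7.3).

For $j>J$, (7.4) holds because $p_s$ is bounded. For $j=J$, on $\Omega$,

$$
\|\psi_J^\top y\|_s^2=y^\top\Xi_s^\top\Gamma_s^{-1}\Sigma_s\Gamma_s^{-1}\Xi_sy\le c_0\,y^\top\Xi_s^\top(\Xi_s\Xi_s^\top)^{-1}\Xi_sy\le c_0|y|^2.\qquad∎
$$

In particular, $\|b\|_s^2\lesssim n^{-2\beta/\bar d}\log^3n$ on $\Omega$.

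**Lemma 3.** *For all $t\in(0,\tau]$,*

$$
\mathbb E\big[(\tilde\nu_k(t)-\nu_k(t)+\mathcal Bb(t))^2I(\Omega)\big]\lesssim h^{2\beta}+\frac1{nh}.
$$

**Proof.** Let $\hat v_s=n^{-1}\sum_{i\in I_2}Z_i(t,s)\Phi(X_i)$. By (3.4) and Lemma 2, $\tilde\nu_k(t)=\Delta_1-\Delta_2+\Delta_3$, where

$$
\Delta_1=\frac1n\sum_{i\in I_2}Y_i(t)\int K_h(s-t)\{dM_i(s)+\alpha(s,X_i)ds\},\qquad \Delta_2=\frac1n\sum_{i\in I_2}\mathcal B_ib(t),
$$

$$
\Delta_3=\frac1n\sum_{i\in I_1}\int K_h(s-t)\,\hat v_s^\top\Gamma_s^{-1}\Phi(X_i)dM_i(s).
$$

The mean of $\Delta_1$ is $\iint K_h(s-t)\alpha(s,x)p_t(x)\,ds\,dx=\nu_k(t)+O(h^\beta)$, and its variance is $\lesssim1/(nh)$. Given the group $I_1$, the term $\Delta_2$ has mean $\mathcal Bb(t)$. By (7.2), its conditional variance is $\lesssim1/n$ on $\Omega$.

Given the group $I_2$, the term $\Delta_3$ is a sum of integrals of bounded predictable processes with respect to orthogonal martingales. Hence

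$$
\mathbb E[\Delta_3^2]\le\frac Ln\int K_h^2(s-t)\,\mathbb E[\hat v_s^\top\Gamma_s^{-1}\hat v_s]ds.
$$

Let $\kappa_s$ be the largest eigenvalue of $\Gamma_s^{-1}\Sigma_s$, and let $v_s=\mathbb E[\hat v_s]$. By (7.1), $(y^\top v_s)^2\lesssim h^2y^\top\Sigma_sy$ for every $y$, so $v_s^\top\Gamma_s^{-1}v_s\lesssim h^2\kappa_s$. Using (7.1) again, and then (3.3),

$$
\mathbb E_1[\hat v_s^\top\Gamma_s^{-1}\hat v_s]\lesssim h^2\kappa_s+\frac hn{\rm tr}(\Gamma_s^{-1}\Sigma_s)\lesssim h\kappa_s.
$$

We have $\kappa_s\le c_0$ on $\Omega$, and $\kappa_s\lesssim n$ everywhere by (3.3). Thus $\mathbb E[\kappa_s]\lesssim1$ and $\mathbb E[\Delta_3^2]\lesssim1/n$. ∎

By (7.2), $(\mathcal Bb(t))^2\lesssim h^2n^{-2\beta/\bar d}\log^3n$ on $\Omega$. Together with Lemma 3, this proves (a).

If $\beta\le1$, the decomposition of $\tilde\nu_k(t)$ holds with $b=\alpha$ and $\Delta_3=0$, and no event $\Omega$ is needed. Then $|\mathcal Bb|\lesssim h\le h^\beta$, which proves the last assertion of the theorem.

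Part (b) rests on the next lemma.

**Lemma 4.** *Let $J\le j\le J'$ and $R=2^j$. On $\Omega$,*

$$
\mathbb E_1\big[{\rm dist}^2\big(\mathcal B(\psi_j^\top\vartheta_j),\mathcal V_j\big)\big]\lesssim\Big(h^3R^{1-2\beta}+\frac{h^{3/2}}nR^{(\bar d+1)/2-2\beta}\Big)\log^4n.
$$

**Proof.** Note that $R^{\bar d}\ge n$ and $\dim\psi_j\lesssim R^{\bar d}$. Let $\mathbb H$ be the Sobolev space of functions $g:[0,1]\to\mathbb R^{\dim\psi_j}$ with norm

$$
\|g\|_{\mathbb H}^2=\frac{|g(0)|^2+|g(1)|^2}2+\frac1{2R}\int_0^1\big(|g'|^2+R^2|g|^2\big).
$$

An integration by parts shows that its reproducing kernel is $e^{-R|s-s'|}{\rm Id}$. Therefore $\sup|g|\le\|g\|_{\mathbb H}$. We also have $\int|g|^2\le2\|g\|^2_{\mathbb H}/R$ and, by (7.3),

$$
\|\vartheta_j\|_{\mathbb H}^2\lesssim R^{1-2\beta}\log^3n.\tag{7.6}
$$

Define operators from $\mathbb H$ to $\mathbb L_2[0,\tau]$ by $A_ig=\mathcal B_i(\psi_j^\top g)$ and $Ag=\mathcal B(\psi_j^\top g)$. Let $\bar A_2$ and $\bar A_3$ be the averages of the $A_i$ over $I_2$ and $I_3$. Then $\hat Q_j=\bar A_2\bar A_3^*$, and we set $Q=AA^*$.

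*Moments of the operators.* From (7.2) and (7.4),

$$
\mathbb E_1\|A_ig\|^2\lesssim\frac hR\|g\|_{\mathbb H}^2,\qquad \|A\|_{HS}^2=\int_0^\tau\sup_{\|g\|_{\mathbb H}\le1}(Ag(t))^2dt\lesssim h^2.\tag{7.7}
$$

Next, $|A_ig(t)|\le w_i(t)\|g\|_{\mathbb H}$, where

$$
w_i(t)=\int|K_h(s-t)|Z_i(t,s)|\psi_j(s,X_i)|ds.
$$

By (7.1) and (7.4), $\mathbb E_1[w_i(t)^2]\lesssim hR^{\bar d}$, so $\mathbb E_1\|A_i\|_{HS}^2\lesssim hR^{\bar d}$. The function $w_i$ vanishes outside $[U_i-h,U_i]$. Hence, for $u\in\mathbb L_2[0,\tau]$,

$$
\|A_i^*u\|_{\mathbb H}^2\le\Big(\int|u|w_i\Big)^2\le h\int u^2w_i^2.
$$

Adding squared mean and variance, we obtain for every $u$ that is fixed given $I_1$,

$$
\mathbb E_1\|\bar A_3\|_{HS}^2\lesssim\frac{hR^{\bar d}}n,\qquad \mathbb E_1\|\bar A_3^*u\|_{\mathbb H}^2\lesssim\frac{h^2R^{\bar d}}n\|u\|^2.\tag{7.8}
$$

*Error of $\hat Q_j$.* Write

$$
\hat Q_j-Q=(\bar A_2-A)\bar A_3^*+\big\{(\bar A_3-A)A^*\big\}^*,
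$$

and set $\Theta=h^2R^{\bar d-1}/n^2$. By (7.7), $\mathbb E_1\|(\bar A_2-A)g\|^2\lesssim h\|g\|^2_{\mathbb H}/(nR)$ for fixed $g$, and the same holds for $\bar A_3$. Summing over an orthonormal basis shows that the second term has mean squared Hilbert–Schmidt norm $\lesssim h^3/(nR)\le h\Theta$. For the first term, we condition on the group $I_3$, argue in the same way, and use (7.8). This gives

$$
\mathbb E_1\|\hat Q_j-Q\|_{HS}^2\lesssim\Theta,\qquad \mathbb E_1\|(\hat Q_j-Q)u\|^2\lesssim h\Theta\|u\|^2.\tag{7.9}
$$

*Conclusion.* Let $z=(h^3+\sqrt{h\Theta})\log n$. By Weyl's inequality for singular values,

$$
\mathsf s_{2\ell+1}(\hat Q_j)\le\mathsf s_{\ell+1}(Q)+\mathsf s_{\ell+1}(\hat Q_j-Q)\le\frac{\|A\|_{HS}^2}{\ell}+\frac{\|\hat Q_j-Q\|_{HS}}{\sqrt\ell}.
$$

Thus $\mathbb E_1[\mathsf s_{2\ell+1}(\hat Q_j)^2]\lesssim z^2$. Take $u=(Q+z\,{\rm Id})^{-1}A\vartheta_j$, which is fixed given $I_1$. Since $y/(y^2+z)\le1/(2\sqrt z)$ for $y\ge0$, we have $\|u\|^2\le\|\vartheta_j\|_{\mathbb H}^2/(4z)$. Now

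$$
A\vartheta_j=zu+\hat Q_ju-(\hat Q_j-Q)u,
$$

and ${\rm dist}(\hat Q_ju,\mathcal V_j)\le\mathsf s_{2\ell+1}(\hat Q_j)\|u\|$. With (7.9), we get

$$
\mathbb E_1\big[{\rm dist}^2(A\vartheta_j,\mathcal V_j)\big]\lesssim z^2\|u\|^2\lesssim z\|\vartheta_j\|_{\mathbb H}^2.
$$

The lemma follows from (7.6). ∎

The first term in Lemma 4 is largest at $j=J$, where it is of order $h^3n^{-(2\beta-1)/\bar d}$. The second term is monotone in $j$. At $j=J$ it is dominated by the first, because $nh^3\ge1$. At $j=J'$ it is of order $h^2(n^2h)^{-2\beta/(\bar d+1)}$, and by (7.2) this quantity also bounds $\|\mathcal Br_{J'}\|^2$. There are $O(\log n)$ levels, so on $\Omega$

$$
\mathbb E_1\big[{\rm dist}^2(\mathcal Bb,\mathcal V)\big]\lesssim\Big\{h^3n^{-(2\beta-1)/\bar d}+h^2(n^2h)^{-2\beta/(\bar d+1)}\Big\}\log^6n.\tag{7.10}
$$

By (3.5),

$$
\|\nu_k^*-\nu_k\|^2={\rm dist}^2(\tilde\nu_k-\nu_k,\mathcal V)+\sum_e\Big(\frac1n\sum_{i\in I_4}\int_0^\tau e\,dN_i^k-\langle\nu_k,e\rangle\Big)^2.
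$$

The first term is controlled by Lemma 3 and (7.10). The process $N^k$ has at most one jump, with subdensity $\nu_k\le L$, and $\mathcal V$ is independent of the group $I_4$. The sum therefore has conditional mean at most

$$
\frac{L\dim\mathcal V}n\lesssim\frac1{nh}+\frac{\log n}n\lesssim\frac1{nh}+h^{2\beta}.
$$

This proves (b). ∎

### 7.2. Proof of Theorem 2

Take the grid point $\beta'$ in $(\beta-1/\log n,\beta]$. Section 7.1 uses the smoothness only through (7.5) and the bias of $\Delta_1$. These bounds remain true with $\beta'$ in place of $\beta$, and the other constants are uniform for $\beta'$ near $\beta$. The functions $\min(\rho_i,1)$ are locally Lipschitz in $\beta$. Hence the candidate indexed by $\beta'$ estimates $\nu$ with the risk in (3.6).

Condition on the first four groups. For a candidate $f$, put $g=f-\nu$ and

$$
\mathbb G(g)=\frac1n\sum_{i\in I_5}\int_0^\tau g\,dN_i-\langle g,\nu\rangle.
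$$

Up to a term that does not depend on $f$, the criterion equals $\|g\|^2-2\mathbb G(g)$. The variable $\int_0^\tau g\,dN$ is bounded by $mL$ and has variance at most $mL\|g\|^2$. By Bernstein's inequality, outside an event of probability $O(e^{-y}\log n)$, all candidates satisfy $2|\mathbb G(g)|\le\|g\|^2/2+cy/n$, for a constant $c$. In that case

$$
\|\check\nu-\nu\|^2\le3\min_f\|f-\nu\|^2+\frac{4cy}n.
$$

Integrating over $y$ gives a remainder $O(\log\log n/n)$, which is negligible. We pass from $\nu$ to $\lambda$ as at the beginning of Section 7.1. ∎

### 7.3. Proof of Proposition 1 and of the bound $n^{-\rho_0}$

From now on $a=L/2$, and $\kappa>0$ is a small fixed constant. We call *windows* a family of disjoint intervals $w$ of length $h$, and we put $g_w(t)={\rm dist}(t,w^c)$. Each window carries a sign $\omega_w$.

In this subsection, there is one window centered at $t_0$ for the MSE, and there are $\lfloor\tau/h\rfloor$ windows in $[0,\tau]$ for the MISE. We take $\alpha_k=\gamma_k=0$ for $k\ge1$, so that $\lambda$ is the subdensity of the only event time. Censored data can be simulated from uncensored data. We may therefore suppose, here and in Section 7.4, that there is no censoring.

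For Proposition 1, let $H(t)=e^{-2at}-\kappa\sum_w\omega_wg_w(t)$. Take $\alpha_0=a$ and $\gamma_0=-H'/H-a=a+O(\kappa)$. Then $\lambda=aH$. Changing $\omega_w$ changes $\lambda$ by $2a\kappa g_w$ in absolute value, and it changes the probability of no event by $O(h^2)$. The squared Hellinger distance between the two laws of $N$ is thus $O(h^3)$. Lemma 7 in Section 8, with $h$ a small multiple of $n^{-1/3}$, proves the proposition.

For the bound $n^{-\rho_0}$, fix a $C^\infty$ function $\chi$ with compact support in $(0,1)$, such that $\chi=1$ on $[1/3,2/3]$ and $\int\chi=0$. Let $\chi_w$ be $\chi$ transported to $w$. Take $\gamma_0=0$ and $\alpha_0=a+\kappa h^\beta\sum_w\omega_w\chi_w$. Changing $\omega_w$ changes $\lambda(t)=\alpha_0(t)\exp(-\int_0^t\alpha_0)$ on $w$ only. The change is $O(h^\beta)$, and it has exactly this order on the middle third of $w$. The squared Hellinger distance is $O(h^{2\beta+1})$ per subject. Lemma 7 applies with $h$ a small multiple of $n^{-1/(2\beta+1)}$. ∎

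### 7.4. Proof of Theorem 3

It remains to obtain the exponents $\rho_1$, $\rho_2$ and $\rho_3$. For the MISE we set $t_0=\tau$. Fix an integer $q\ge2$, on which the constants may depend. The lengths $r\to0$ and $h=o(r)$ are chosen at the end of the proof, and $\varepsilon=\kappa r^\beta$.

**The submodel.** Let $t_1=t_0/4$ and $t_2=t_0/2$. We use three families of sets.

- The *cells* are disjoint cubes of side $r$ in $\{0<x_1<\dots<x_d<t_1\}$. Their number is of order $r^{-d}$.
- The *blocks* $B$ are disjoint intervals of length $r$ in $(t_2,1)$.
- The middle third of each block contains $W$ windows, where $W$ is odd.

A subject is a *member* of a cell if, at time $t_1$, it is alive with exactly $d$ events and its history lies in the cell. A member who is still in this spell at time $t_2$ is a *survivor*. We take $\alpha_k=a$ for $k\le d$ and $\gamma_k=a$ for $k\le m$, except that $\alpha_d(t,x)$ and $\gamma_d(t,x)$ are modified when $t>t_1$ and $x$ lies in a cell.

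Each cell has its own parameters: a number $\pi\in(\pi_0,1)$, and signs $\xi_B$ and $\zeta_w$ for all blocks and windows. Let $\tilde\chi\ge0$ be a nonzero $C^\infty$ function with compact support in $(0,1)^d$. Let $\chi_B(t,x)$ be $\chi\otimes\tilde\chi$ transported to the product of $B$ and the cell. For $x$ in the cell, set

$$
\alpha_d(t,x)=a+\varepsilon\sum_B\xi_B\chi_B(t,x).
$$

Assumption 3 holds if $\kappa$ is small. On $(t_1,t_2]$, define $\gamma_d$ by

$$
\exp\Big(-\int_{t_1}^t\gamma_d\Big)=1-(1-\pi)\frac{t-t_1}{t_2-t_1}.
$$

This hazard is at most $L$ if $\pi_0$ is close enough to one. For $t>t_2$, we prescribe that a survivor is still in the spell at time $t$ with probability

$$
H=H_\xi-\kappa\sum_w\zeta_wg_w,\qquad H_\xi(t,x)=\exp\Big(-\int_{t_2}^t\{\alpha_d(u,x)+a\}du\Big).
$$

The subdensities of its exit by an event and by death are then, respectively,

$$
\alpha_dH=\alpha_dH_\xi-\kappa\alpha_d\sum_w\zeta_wg_w,\qquad \gamma_dH=aH_\xi+\kappa\sum_w\zeta_w(g_w'+\alpha_dg_w).\tag{7.11}
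$$

In particular $\gamma_d=a+O(\kappa)$ there, so Assumption 2 holds.

The parameters of a cell affect only the *outcomes* of its members, that is, the time and type of their exit, or the absence of an exit. We take densities of outcomes with respect to Lebesgue measure on two copies of $(t_1,1)$, plus a unit mass for no exit.

For an exit before $t_2$, the density is affine in $\pi$ and does not involve the signs. Since $\int\chi=0$, the value $H_\xi(t,x)$ depends on $\xi$ only through the block containing $t$. By (7.11), the density of the outcome of a survivor therefore has the form

$$
\pi\,(z_0+z_1\xi_B+z_2\zeta_w+z_3\xi_B\zeta_w),\qquad |z_0|,|z_2|\lesssim1,\quad|z_1|\lesssim\varepsilon,\quad|z_3|\lesssim\varepsilon h.\tag{7.12}
$$

Here $B$ and $w$ are the block and the window containing the exit time, and the $z_i$ do not depend on the parameters. A term is absent if the corresponding block or window does not exist.

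**The priors.** Fix distinct $\pi_1,\dots,\pi_q\in(\pi_0,1)$, and solve the Vandermonde system $\sum_ic_i\pi_i^j=I(j=1)$, $1\le j\le q$. Let $(\pi,\sigma)$ equal $(\pi_i,{\rm sign}\,c_i)$ with probability proportional to $|c_i|$. Then

$$
\mathbb E[\sigma\pi]>0,\qquad \mathbb E[\sigma\pi^j]=0\quad\text{for }2\le j\le q.\tag{7.13}
$$

For these values of $\pi$, all outcome densities lie between two positive constants.

The signs $\omega=(\omega_w)$ are common to all cells. Given $\omega$, the parameters are drawn independently from cell to cell, in one of two ways.

- *Majority prior.* The $\zeta_w$ are independent uniform signs, independent of $(\pi,\sigma)$, and $\xi_B=\sigma\,{\rm sign}(\sum_{w\subset B}\omega_w\zeta_w)$. We set $\mu=W^{-1/2}$.
- *Aligned prior.* The $\xi_B$ are independent uniform signs, independent of $(\pi,\sigma)$, and $\zeta_w=\omega_w\xi_B$ for $w\subset B$. We set $\mu=1$.

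Under either prior, each sign is centered given $\pi$. For $w\subset B$, we have $\mathbb E[\pi\xi_B\zeta_w]=\omega_w\mu'$, where $\mu'\asymp\mu$ does not depend on $\omega$. For the majority prior, this follows from (7.13) and the fact that $W-1$ uniform signs sum to zero with probability of order $W^{-1/2}$.

The histories of members have the constant subdensity $a^de^{-2at_1}$. By (7.11), the prior mean of $\lambda$ is thus

$$
\bar\lambda_\omega=\bar\lambda-c_n\mu\varepsilon\sum_w\omega_wg_w,\tag{7.14}
$$

where $\bar\lambda$ and $c_n\asymp1$ do not depend on $\omega$. The cells make independent contributions of size $O(r^d)$ to $\lambda(t)$. The prior variance of $\lambda(t)$ is therefore $O(r^d)$, uniformly in $t$.

Let $\mathbb P_\omega$ be the law of the sample, averaged over the prior.

**Lemma 5.** *If $\omega$ and $\omega'$ differ at exactly one window, then*

$$
\mathsf H^2(\mathbb P_\omega,\mathbb P_{\omega'})\lesssim n\mu^2\varepsilon^2h^3+n^2r^{d+1}h\,\upsilon^2+n(nr^d)^q.\tag{7.15}
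$$

*Here $\upsilon=1$ for the aligned prior and $\upsilon=\varepsilon^2/W$ for the majority prior. For the majority prior with a single block, one can take $\upsilon=0$.*

**Proof.** Let $w$ be that window and $B$ its block. The law of the data up to time $t_1$ does not depend on the parameters. We condition on these data, after which the cells are independent.

Consider a cell with $j\le q$ members. The joint density of their outcomes is the prior mean of a product of $j$ densities, and it is bounded below by a constant. Expand the product by (7.12). There are at most $4^q$ terms. Each is the product of some coefficients $z_i$, a monomial in the signs, and a bounded polynomial $P(\pi)$ of degree at most $q$. If there are at least two survivors, $P$ is divisible by $\pi^2$.

Passing from $\omega$ to $\omega'$ amounts to replacing $\zeta_w$ by $-\zeta_w$, with all other parameters unchanged. Only monomials that are odd in $\zeta_w$ contribute to the difference of the two joint densities. These require a member who exits in $w$. Given $(\pi,\sigma)$, the blocks are independent, and reversing all the signs of one block preserves their law. We may thus restrict to monomials of even total degree in each block.

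Under the majority prior, the conditional mean of the factor that belongs to a block $B'$ is as follows.

- If $\xi_{B'}$ has an even power, the mean is $1$ when all the $\zeta$'s of the block have even powers, and $0$ otherwise.
- If $\xi_{B'}$ has an odd power, the mean is $\pm\sigma$ times a Fourier–Walsh coefficient, of order $i\le q$, of the majority function of $W$ signs. This coefficient is zero for $i=0$. For $i\ge1$, symmetry and Parseval's identity bound it by $\binom Wi^{-1/2}\lesssim W^{-1/2}$.

In particular, under the majority prior a contributing monomial is odd in $\xi_B$. Under both priors, the factor that belongs to $B$ has conditional mean $O(\mu)$. The terms containing a coefficient $z_3$ are therefore $O(\mu\varepsilon h)$.

In a contributing term without $z_3$, the even degree in $B$ forces a second member to exit in $B$. There are then at least two survivors. Under the aligned prior, such a term is $O(1)$. Under the majority prior there are two cases. If $\xi_B$ is the only $\xi$ with an odd power, the term is a multiple of $\mathbb E[\sigma P(\pi)]$, which is zero by (7.13). Otherwise it contains two coefficients $z_1$ and two factors $O(W^{-1/2})$, so it is $O(\varepsilon^2/W)$. This last case needs two blocks.

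The difference of the two joint densities is thus at most a constant times

$$
\mu\varepsilon h\,I(\text{a member exits in }w)+\upsilon\,I(\text{one member exits in }w\text{ and another in }B).
$$

Squaring and integrating, the squared Hellinger distance for the cell is

$$
\lesssim\mu^2\varepsilon^2h^3I(j\ge1)+\upsilon^2hr\,I(j\ge2).
$$

For $j>q$ we bound it by $2$. The expected number of cells with at least $j$ members is $\lesssim r^{-d}(nr^d)^j$, for $j\in\{1,2,q+1\}$. Subadditivity of $\mathsf H^2$ over independent cells gives (7.15). ∎

**Choice of the lengths.** Let $c>0$ and $\iota'>0$ be small constants. We consider three configurations.

1. *MSE, when $\rho_1<\rho_0$.* Use the majority prior with one block and one window, both centered at $t_0$. Take $r=n^{-(1+\iota')/d}$, $q>1/\iota'$ and $nr^{2\beta}h^3=c$.
2. *MISE, when $\rho_2<\min(\rho_0,\rho_3)$.* Use the majority prior with $\lfloor(\tau-t_2)/r\rfloor$ blocks in $(t_2,\tau)$. Let $W$ be the largest odd integer not exceeding $r/(3h)$. Take $r$ and $q$ as in case 1, and $nr^{2\beta-1}h^4=c$.
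3. *MISE, when $\rho_3<\rho_0$.* Use the aligned prior, with blocks and windows as in case 2. Take $q=4$ and $nr^{2\beta}h^3=n^2r^{d+1}h=c$.

In the three cases, $1/(nh)$ is of order

$$
n^{-\rho_1-2\beta\iota'/(3d)},\qquad n^{-\rho_2-(2\beta-1)\iota'/(4d)},\qquad n^{-\rho_3}.\tag{7.16}
$$

In case 2, the second polynomial in (5.1) is negative, which forces $\beta>3/2$. We also have $d\le10\beta-1$. Indeed, if $d>10\beta-1$, then $\rho_3$ is finite and $\rho_2-\rho_3$ has the sign of

$$
d(d-2-8\beta)-(2\beta-1)(2\beta-3)>(d-2\beta+1)(2\beta-3)>0,
$$

contrary to $\rho_2<\rho_3$.

For small $\iota'$, each quantity in (7.16) is of larger order than $n^{-\rho_0}$, so $nh^{2\beta+1}\to0$. Hence $h\to0$. Moreover, $nh^{2\beta+3}$ equals $c(h/r)^{2\beta}$ in cases 1 and 3, and $c(h/r)^{2\beta-1}$ in case 2. Thus $h=o(r)$, as the construction requires.

We now bound the three terms of (7.15). The first is $O(c)$ in every case. The second is zero in case 1 and equals $c$ in case 3. In case 2 it is of order

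$$
nr^d\cdot nr^{4\beta-1}h^3\lesssim nr^d\,(nr^{10\beta-1})^{1/4},
$$

which tends to zero because $r^{10\beta-1}\le r^d=n^{-1-\iota'}$. The third term tends to zero in cases 1 and 2, since $q\iota'>1$. In case 3, $h\gtrsim n^{-1/3}$, so $nr^d=c/(nhr)\lesssim n^{-1/3}$, and this term again tends to zero.

For small $c$ and large $n$, neighboring mixtures therefore satisfy $\mathsf H^2\le1$. We apply Lemma 7 to the functions (7.14), with

$$
\Delta^2\asymp\mu^2\varepsilon^2h^2\asymp\frac1{nh}.
$$

In cases 2 and 3, the total length of the windows is bounded below. So in every case the risk for estimating $\bar\lambda_\omega$ under $\mathbb P_\omega$, averaged over $\omega$, is $\gtrsim1/(nh)$. Finally,

$$
(\hat\lambda-\lambda)^2\ge\tfrac12(\hat\lambda-\bar\lambda_\omega)^2-(\lambda-\bar\lambda_\omega)^2,
$$

and the last term has prior mean $O(r^d)=o(1/(nh))$. The Bayes risk for $\lambda$, and hence the minimax risk, is at least of the order given in (7.16). Taking $\iota'$ small enough and using Section 7.3 completes the proof. ∎

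## 8. Technical Lemmas

We use the matrix Chernoff inequality of Tropp (2012, Theorem 1.1) in the following form. Consider independent positive semidefinite random matrices of size $p$, with norms at most $\varrho$, whose means sum to ${\rm Id}$. Then their sum is $\succeq{\rm Id}/2$, except with probability at most $p\exp\{-1/(8\varrho)\}$.

**Lemma 6.** *There is a constant $c_0$ such that, with probability $1-O(1/n)$, we have $\Sigma_s\preceq c_0\Gamma_s$ for all $s\in(0,1]$.*

**Proof.** For $u\in\{0,1/n,\dots,1-1/n\}$, let

$$
\hat\Gamma^\circ_u=\frac1n\sum_{i\in I_1}\Big\{I(S_i\le u,\,U_i\ge1)\Phi(X_i)\Phi(X_i)^\top+\eta\,{\rm Id}\Big\},\qquad \Gamma_u^\circ=\mathbb E[\hat\Gamma_u^\circ].
$$

Multiply on both sides by $(\Gamma_u^\circ)^{-1/2}$. By (3.3), each of the $n$ summands then has norm at most $(1+\sup|\Phi|^2/\eta)/n\lesssim\log^{-2}n$. The Chernoff inequality and a union bound give $\hat\Gamma^\circ_u\succeq\Gamma^\circ_u/2$ for all $u$, except with probability $O(n^2e^{-c\log^2n})$ for some $c>0$.

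Let $u<s\le u+1/n$. Then $\Gamma_s\succeq\hat\Gamma_u^\circ$. Given $X$, a subject who enters the spell stays in it until time $1$ with probability at least $e^{-3L}$. Also, $\mathbb P[u<S<s]\le L/n$. Hence

$$
\Sigma_s\preceq e^{3L}\Gamma^\circ_u+\frac Ln\sup|\Phi|^2\,{\rm Id}.
$$

By (3.3), the right side is at most a constant times $\Gamma_u^\circ$, and the result follows. ∎

The last lemma is a form of Assouad's lemma, see Tsybakov (2009, Chapter 2).

**Lemma 7.** *Let laws $\mathbb P_\omega$ and functions $f_\omega$ be indexed by signs attached to disjoint windows. Suppose that $\mathsf H^2(\mathbb P_\omega,\mathbb P_{\omega'})\le1$ whenever $\omega$ and $\omega'$ differ at one window. Suppose that the restriction of $f_\omega$ to $w$ depends only on $\omega_w$, and that its two versions differ by at least $\Delta$ on the middle third of $w$. Then, for any estimator $\hat f$ and any $t$ in one of these middle thirds, the average over $\omega$ of $\mathbb E_\omega[(\hat f(t)-f_\omega(t))^2]$ is at least $\Delta^2/32$.*

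**Proof.** Pair each $\omega$ with the $\omega'$ obtained by reversing the sign of the window containing $t$. The two squared errors sum to at least $\Delta^2/2$. By Le Cam's inequality,

$$
\int\min(d\mathbb P_\omega,d\mathbb P_{\omega'})\ge\tfrac12\big(1-\mathsf H^2/2\big)^2\ge\tfrac18.
$$

The two risks thus sum to at least $\Delta^2/16$. ∎

Integrating this bound over $t$ gives the form used for the MISE.
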